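# Follow the Perturbed Leader for Linear Bandits: $d^{5/4}$ Is the Price of a Deterministic Exploration Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case regret of the adaptive Gaussian Follow-the-Perturbed-Leader (FTPL) algorithm of Wei (2026). With barycentric-spanner exploration, its known bound is $\widetilde O(d^{5/4}\sqrt T)$, a factor $d^{1/4}$ above the minimax rate. We prove a matching lower bound against an oblivious adversary, for every exploration rate and every initial perturbation scale. More generally, the best deterministic replacement for the spanner that makes $n\ge d^4$ linear optimization calls yields regret $\widetilde\Theta\big((d+d^{5/4}/\sqrt{\log n})\sqrt T\big)$. In contrast, a randomized basis built from $\widetilde O(d^2)$ calls brings the same algorithm to $\widetilde O(d\sqrt T)$ on every action set.

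The main difficulty is that the perturbation learns from each large reward estimate, so a direction that has been attacked becomes protected. We construct a reward sequence that keeps finding unprotected directions without observing the learner. Its analysis uses a pointwise second-moment bound for matrix geometric resampling.

## 1 Introduction

In adversarial linear bandits, a learner repeatedly picks an action from $\mathcal A\subset\mathbb R^d$ and sees only the reward of that action. Up to logarithms, the minimax regret is $d\sqrt T$ (Dani et al., 2008; Bubeck et al., 2012). It can be reached in polynomial time through log-concave sampling (Hazan and Karnin, 2016). FTPL is a simpler alternative that accesses $\mathcal A$ only by linear optimization.

Wei (2026) obtained the first $\sqrt T$ bound for FTPL on general action sets by letting the perturbation covariance grow with the past reward estimators. The bound is $\widetilde O((d+Rd^{3/4})\sqrt T)$, where $R$ is the radius of $\mathcal A$ in the coordinates defined by the exploration basis. A barycentric spanner (Awerbuch and Kleinberg, 2004) has $R\le4\sqrt d$, which gives $d^{5/4}\sqrt T$. An optimal design gives $d\sqrt T$, but is hard to compute.

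One might expect a sharper analysis, a better tuning, or a better spanner to remove the extra $d^{1/4}$. We show that none of these suffices if the basis is computed deterministically in polynomial time, and that randomizing the basis does suffice.

**Theorem 1 (Main result, informal).** *Consider Wei's algorithm with Gaussian perturbations, and let $T$ be at least a fixed power of $d$.*

1. *With a barycentric spanner, there is an action set on which every tuning has regret $\widetilde\Omega(d^{5/4}\sqrt T)$.*
2. *Among deterministic basis procedures that make $n\ge d^4$ oracle calls and guarantee $R\le4\sqrt d$, the best worst-case regret is $\widetilde\Theta\big((d+d^{5/4}/\sqrt{\log n})\sqrt T\big)$.*
3. *A randomized basis procedure with $\widetilde O(d^2)$ calls gives regret $\widetilde O(d\sqrt T)$.*

Theorems 6 and 7 are the formal versions, and Table 1 summarizes them. To our knowledge, part 3 is the first near-minimax FTPL bound for general action sets that needs only linear optimization.

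**Table 1.** Worst-case regret of adaptive Gaussian FTPL, up to logarithms of $d$ and $T$.

| Exploration basis | Calls to build it | Regret | Upper bound | Lower bound |
|---|---|---|---|---|
| barycentric spanner | $\widetilde O(d^2)$ | $d^{5/4}\sqrt T$ | Wei (2026) | **this paper** |
| given, with $d^{1/4}\le R\le\sqrt d$ | – | $Rd^{3/4}\sqrt T$ | Wei (2026) | **this paper** |
| best deterministic | $n\ge d^4$ | $(d+d^{5/4}/\sqrt{\log n})\sqrt T$ | **this paper** | **this paper** |
| randomized | $\widetilde O(d^2)$ | $d\sqrt T$ | **this paper** | Dani et al. (2008) |

The lower bounds concern the actual regret of this algorithm, with resampling long enough to make its bias negligible, as Wei prescribes. They do not restrict other algorithms. The upper bounds hold for all of Wei's perturbations.

The closest earlier lower bounds for FTPL treat full information and data-independent noise (Cohen and Hazan, 2015; Negrea et al., 2026). Appendix A discusses these and credits the techniques we borrow.

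## 2 Notation and Setting

**Notation.** We write $\mu(p)$ and $\mathrm{Cov}(p)$ for the mean and covariance of $p$, and $B_2^d$ for the Euclidean unit ball. Vector norms are Euclidean, and $\|v\|_X^2=v^\top Xv$. The support function of $\mathcal S$ is $h_{\mathcal S}$. Its Gaussian width is $w(\mathcal S)=\mathbb E\,h_{\mathcal S}(G)$, where $G\sim\mathcal N(0,I)$. The symbols $c,C,\lesssim,\gtrsim$ refer to positive universal constants, and tildes hide powers of $\log(dT)$.

**Setting.** In round $t$, the learner plays $a_t$ from a compact set $\mathcal A$ and observes $y_t=r_t(a_t)$, where $r_t:\mathcal A\to[-1,1]$ is affine. The regret against $a\in\mathcal A$ is
$$\mathrm{Reg}_T(a)=\mathbb E\sum_{t=1}^T\big(r_t(a)-r_t(a_t)\big).$$
Our upper bounds allow $r_t$ to depend on the past. Our lower bounds concern $\mathrm{Reg}^\star$, the supremum of $\mathrm{Reg}_T(a)$ over comparators and over *fixed* sequences of *linear* rewards $r_t=\langle\cdot,\theta_t\rangle$.

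### 2.1 Action Set Normalization

A pair $(\mathcal A,\nu)$, with $\nu$ a distribution on $\mathcal A$, is *normalized* if $\mathrm{Cov}(\nu)=I/d$. It has *radius* $R$ if $\mathcal A-\mu(\nu)\subseteq RB_2^d$. The algorithm below is translation invariant, so we need not center $\nu$.

**Definition 1 (Basis procedure).** A basis procedure accesses a convex body $\mathcal K$ through a linear optimization oracle. It returns a distribution $q$ on the convex hull of the oracle's answers, with $\mathrm{Cov}(q)\succ0$. The normalized pair obtained by applying $(d\,\mathrm{Cov}(q))^{-1/2}$ to $(\mathcal K,q)$ must have radius $4\sqrt d$.

The spanner in Theorem 2(i) of Wei (2026) is a deterministic basis procedure with $O(d^2\log d)$ calls.

### 2.2 The Algorithm

Let $x(\Theta)\in\arg\max_{a\in\mathcal A}\langle a,\Theta\rangle$. On a normalized pair, Wei's algorithm maintains
$$\widehat\Theta_t=\sum_{s<t}\widehat\theta_s,\qquad \Sigma_t=\lambda I+\sum_{s<t}\widehat\theta_s\widehat\theta_s^\top .$$
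Let $p_t$ be the law of $x(\widehat\Theta_t+Z)$ for $Z\sim\mathcal N(0,\Sigma_t)$. Set $\widetilde p_t=(1-\gamma)p_t+\gamma\nu$ and $\widetilde M_t=\mathrm{Cov}(\widetilde p_t)$. The algorithm draws $a_t,\bar a_t\sim\widetilde p_t$ independently, plays $a_t$, and computes
$$\widehat\theta_t=H_t(a_t-\bar a_t)y_t,\qquad H_t=\beta\sum_{k=0}^NQ_1\cdots Q_k,\qquad Q_k=I-\beta z_kz_k^\top .$$
Each $\sqrt2z_k$ is the difference of two fresh samples from $\widetilde p_t$.

A *tuning* is any choice of $\gamma\in(0,1)$, $\lambda>0$, $\beta$ and $N$ with
$$0<\beta\le1/(2R^2),\qquad \beta\gamma(N+1)\ge d\log T. \tag{1}$$
Wei's parameters satisfy (1). Our lower bounds also allow the exact inverse $H_t=\widetilde M_t^{-1}$, and they allow the tuning to depend on the entire action set. We write
$$L=\log T,\qquad \Gamma=d/\gamma .$$
Mixing with $\nu$ ensures $\widetilde M_t\succeq I/\Gamma$.

## 3 Rare Actions: Motivation and Central Ideas

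This section is heuristic, and the proofs do not depend on it.

### 3.1 Radius and Width

Wei's analysis pays $\gamma T$ for exploration and $\sqrt\lambda\,w(\mathcal A)$ for the initial perturbation. It also requires $\sqrt\lambda\gtrsim R\Gamma$, so that every estimator is smaller than the perturbation. Balancing these gives $\sqrt{R\,w(\mathcal A)\,dT}$, and the estimate $w(\mathcal A)\le R\sqrt d$ turns this into $Rd^{3/4}\sqrt T$.

A single long action is hard to detect even with random queries, so $R$ is hard to reduce. Width behaves differently. A wide set can be hidden from deterministic queries, but a random query sees it. Randomization should therefore give $R,w(\mathcal A)\lesssim\sqrt d$, which is just enough for regret $d\sqrt T$.

### 3.2 Attacking an Adaptive Perturbation

For the lower bound, we must show that the requirement on $\lambda$ is necessary. Consider an action of norm $\ell$ that is played with probability about $1/J$, where $J=\ell^2\Gamma$. One play changes its estimated cumulative reward by about $J$. If the perturbation of its value is much smaller, this costs the learner about $J$. We need about $\sqrt d$ such events.

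Adaptivity obstructs this in two ways. Each event enlarges $\Sigma_t$ in its own direction, so that direction cannot be reused. Also, nonzero rewards on the usual action enlarge $\Sigma_t$ in nearly every direction, through the exploration samples $\bar a_t$.

We therefore prepare $d^2$ well-spread pairs of actions and probe random pairs briefly, giving reward zero to the leader of the pair. While $\operatorname{tr}\Sigma_t$ is small, almost every pair remains vulnerable.

## 4 Construction Overview

**Definition 2 (Spiked pair).** Let $d^{1/4}\le\ell\le\sqrt d$. A normalized pair $(\mathcal A,\nu)$ is *$(\ell,n)$-spiked* if
$$\mathcal A=\mathrm{conv}(\mathcal P\cup\mathcal F\cup\ell\,\mathcal U),\qquad \mathcal U=\{u_0\}\cup\{u_i,u_i':1\le i\le d^2\},$$
and the following hold, with $\delta_i=u_i-u_i'$.

- **(S1)** $\mathcal P\subset8\sqrt d\,B_2^d$ has at most $n$ points, and $\nu$ is supported on $\mathrm{conv}(\mathcal P)$. For all $u\in\mathcal U$ and $a\in\mathcal P$, we have $\langle\mu(\nu),u\rangle=0$ and $|\langle a,u\rangle|\le1$.
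- **(S2)** $\mathcal F\subset u_0^\perp\cap\frac\ell8B_2^d$ is compact, and $w(\mathcal F)\ge\ell\sqrt d/40$.
- **(S3)** For each $i$, the vectors $u_0,u_i,u_i'$ are orthonormal. Any two members of $\mathcal U$ have inner product in $[-\frac18,\frac18]$.
- **(S4)** For every $X\succeq0$, fewer than $d$ indices satisfy $\|\delta_i\|_X^2>150\frac{\log d}{d}\operatorname{tr}X$.

The basis procedure sees only $\mathcal P$. The wide set $\mathcal F$ penalizes large $\lambda$, and the spikes $\ell\,\mathcal U$ penalize small $\lambda$.

We call the points of $\mathcal P\cup\mathcal F\cup\ell\,\mathcal U$ *generators*. A perturbed leader is almost surely unique, and hence a generator. The diameter of $\mathcal A$ is at most $16\sqrt d$.

**Theorem 2 (Spiked pairs exist and can be hidden).** *Let $d$ be sufficiently large.*

1. *For every $R\in[d^{1/4},\sqrt d]$, there is an $(R,2d)$-spiked pair of radius $R$.*
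2. *Suppose a deterministic basis procedure makes at most $n$ calls, where $\log(nd)\le\sqrt d/2000$. On some convex body, it produces an $(\ell,n)$-spiked pair with $\ell=\frac1{40}\sqrt{d/\log(nd)}$.*

The proof is in Appendix B.

## 5 Regret Decomposition

We use the potential $\Psi_t(\Theta)=\mathbb E_{Z\sim\mathcal N(0,\Sigma_t)}h_{\mathcal A}(\Theta+Z)$. It is convex, its gradient at $\widehat\Theta_t$ is $\mu_t=\mu(p_t)$, and $\Psi_t(\Theta)\ge\langle a,\Theta\rangle$ for all $a\in\mathcal A$. Following Wei, set
$$A_t=\Psi_t(\widehat\Theta_{t+1})-\Psi_t(\widehat\Theta_t)-\langle\mu_t,\widehat\theta_t\rangle,\qquad B_t=\Psi_{t+1}(\widehat\Theta_{t+1})-\Psi_t(\widehat\Theta_{t+1}).$$
Convexity gives $A_t\ge0$. Jensen's inequality gives $B_t\ge0$, since increasing the covariance adds independent centered noise. Telescoping and dropping $\Psi_1(0)+\sum_tB_t\ge0$ yields
$$\sum_{t=1}^T\langle a-\mu_t,\widehat\theta_t\rangle\ \ge\ \sum_{t=1}^TA_t-\Big(\Psi_{T+1}(\widehat\Theta_{T+1})-\langle a,\widehat\Theta_{T+1}\rangle\Big). \tag{2}$$
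Thus the stability terms $A_t$ become actual regret if the game ends with $a$ far in the lead.

## 6 Stability Analysis for Spiked Action Sets

Fix an $(\ell,n)$-spiked pair and a tuning. Throughout this section, assume
$$d\ge C_*,\qquad T\ge d^{C_*},\qquad \log(nT)\le c_*\sqrt d. \tag{3}$$
Here $c_*$ is a sufficiently small universal constant and $C_*$ is a sufficiently large one. Both are chosen after all other constants.

### 6.1 Constraining $\gamma$ and $\lambda$

Constant reward sequences already exclude most tunings, as shown in Appendix D.

**Lemma 3.** *If $\mathrm{Reg}^\star\le d^{5/4}\sqrt T$, then $\mathrm{Reg}^\star\gtrsim\gamma T+1/\gamma+\ell\sqrt{\lambda d}$. In particular,*
$$\sqrt T/d\le\Gamma\le d^3\sqrt T. \tag{4}$$

### 6.2 Bounding $A_t$ from Below

Define
$$J=\ell^2\Gamma,\qquad \sigma=\frac{\ell\Gamma}{L},\qquad \Lambda=d^6\sigma,\qquad T_0=\Big\lfloor\frac T4\Big\rfloor,$$
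$$\eta=\frac{\sigma}{\sqrt{\Gamma T_0}},\qquad \tau=\Big\lfloor\frac\Gamma{d^3}\Big\rfloor,\qquad m=\Big\lfloor\frac{c_0\ell^4d^3}{L^3}\Big\rfloor .$$
The universal constants $c_0\le1$ and $\kappa\ge1$ (used below) are fixed in Appendix E.

A *move* consists of $\lfloor T/d^6\rfloor$ rounds with a common reward vector. The *position* $\bar\Theta_t$ is the sum of the reward vectors of all move rounds before $t$. Moving *to* $\Theta$ means choosing the common vector so that the position becomes $\Theta$. Let $\xi_t$ be independent uniform signs.

> **The reward sequence.**
>
> 1. Move to $\Lambda u_0$.
> 2. *Warm-up.* For $T_0$ rounds, set $\theta_t=\xi_t\eta u_0/\ell$.
> 3. Run $m$ *blocks*. In each block:
>    - draw $i$ uniformly from $\{1,\dots,d^2\}$ and, independently, $g$ uniformly from $[\sigma\sqrt L/(4\kappa),\,3\kappa\sigma\sqrt L]$;
>    - move to $(\Lambda-g)u_i+\Lambda u_i'$;
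>    - *probe* for $\tau$ rounds with $\theta_t=\xi_tu_i/\ell$.
> 4. Move to $\Lambda u_0$, and set $\theta_t=0$ afterwards.

Moves use rewards so small that they create almost no estimation noise. The warm-up raises the perturbation scale to about $\sigma$, however small $\lambda$ is. The random gap $g$ then has a chance of order $1/L$ of giving the action $\ell u_i$ probability about $1/J$.

**Theorem 4 (Small initial perturbations fail).** *Suppose that (4) holds and $\lambda\le\sigma^2$. Then*
$$\mathrm{Reg}^\star\gtrsim\ell^4\Gamma/L^4 .$$

The proof is in Appendix E.

## 7 Basis Refinement and Final Regret Bounds

### 7.1 Basis Refinement

Start from the barycentric spanner and repeat the following pass.

1. Normalize and center the action set with respect to the current $\nu$.
2. Query the oracle in a set of test directions.
3. If some answer $a$ has $\|a\|>2$, mix a point mass at $a$ into $\nu$ with weight $1/(2d)$. Otherwise stop.

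**Theorem 5 (Refined bases).** *For $d\ge2$, suitable test directions give the following.*

1. *A randomized procedure with $O(d^2\log^2d)$ calls that always has radius $2\sqrt d$ and satisfies $\mathbb E\,w(\mathcal A)\le5\sqrt d$.*
2. *For each integer $1\le k\le d$, a deterministic procedure with $O(5^kd^2\log d)$ calls and radius $4\sqrt{\lceil d/k\rceil}$.*

### 7.2 Final Regret Bounds

**Theorem 6 (Lower bound).** *Under (3), every tuning on an $(\ell,n)$-spiked pair satisfies*
$$\mathrm{Reg}^\star\gtrsim\frac{\ell\,d^{3/4}\sqrt T}{\log^2T}.$$
*Hence the term $Rd^{3/4}\sqrt T$ is tight up to logarithms for every $R\in[d^{1/4},\sqrt d]$. Moreover, for every deterministic basis procedure with at most $n$ calls, there is a convex body on which*
$$\mathrm{Reg}^\star\gtrsim\frac{d^{5/4}\sqrt T}{\sqrt{\log(nd)}\,\log^2T}$$
*for all $T$ satisfying (3) and all tunings.*

**Theorem 7 (Upper bounds).** *The following hold for every perturbation in Wei (2026), with suitable tuning.*

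1. *With the randomized basis of Theorem 5, $\mathrm{Reg}_T(a)=\widetilde O(d\sqrt T)$ for every action set and comparator.*
2. *For large $d$ and $n\ge d^4$, a deterministic basis procedure with at most $n$ calls gives*
$$\mathrm{Reg}_T(a)=\widetilde O\Big(\big(d+d^{5/4}/\sqrt{\log n}\big)\sqrt T\Big).$$

*For Gaussian perturbations and $T\ge d^{C_*}$, the second bound is optimal up to logarithms of $d$ and $T$, among all tunings and all deterministic basis procedures with $n$ calls.*

Part 1 uses $\widetilde O(d\sqrt T)$ oracle calls per round, compared with $O(d^{3/4}\sqrt T)$ for Wei's spanner version. Theorems 5–7 are proved in Appendix F.

## 8 Open Problems

Three questions remain. First, we prove the lower bound only for Gaussian perturbations. Our probes rely on light tails, so the Student-$t_2$ perturbation would need a different reward sequence. Second, condition (1) excludes deliberately short resampling, which trades large estimates for bias. Third, we have not optimized the exponent $C_*$. The lower bound might already hold for $T$ near $d^{5/2}$.

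## AI Disclosure

The results and text of this paper were produced by Claude, an AI model.

## Appendix A: Other Related Work

**Lower bounds for specific algorithms.** Audibert et al. (2014) and Cohen and Hazan (2015) build action sets from two parts that penalize opposite choices of the learning rate. We use the same principle. Cohen and Hazan also obtain the exponent $5/4$, but for independent coordinate noise, full information, and a different reward normalization. Negrea et al. (2026) separate isotropic from anisotropic Gaussian noise under full information.

For bandits, Wei's Theorem 3 rules out a Hessian inequality for fixed perturbations. It does not bound the regret of the adaptive algorithm from below. Lévy et al. (2026) obtain $\widetilde O(d\sqrt T)$ with FTPL on the cube and the ball. The potential identity behind (2) goes back to Abernethy et al. (2014), and matrix geometric resampling is due to Neu and Olkhovskaya (2020).

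**Oracle geometry.** Answering queries as a ball, and choosing the body afterwards, is the method of Elekes (1986) and Bárány and Füredi (1987). Brieden et al. (2001) show that $\sqrt{d/\log d}$ is the best polynomial-time approximation factor for Euclidean radii, even with randomization. Theorem 5(2) is an analogue of their upper bound.

Our update of $\nu$ is the classical determinant step (Wynn, 1970; Khachiyan, 1996). Using samples to cover most of a distribution, instead of every action, appears in Hazan and Karnin (2016). We apply that idea once, before play, to the law of $x(G)$.

## Appendix B: Proof of Theorem 2

Let $U$ be uniform on the unit sphere of a $k$-dimensional subspace with orthogonal projection $\Pi$. A standard Gaussian in this subspace is $U$ times an independent length of mean square $k$. Jensen's inequality therefore gives
$$\mathbb E\exp\big(k\langle U,v\rangle^2/4\big)\le\sqrt2\qquad\text{whenever }\|\Pi v\|\le1. \tag{5}$$
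Put $\rho=10\sqrt{\log(nd)/d}$. For $k\ge d/4$ and every $v$, Markov's inequality gives
$$\Pr\big(|\langle U,v\rangle|>\rho\|\Pi v\|\big)\le(nd)^{-6}. \tag{6}$$
We first prove part 2, where $\ell=1/(4\rho)$ and $20\rho^2\sqrt d\le1$. In particular, $d^{1/4}\le\ell\le\sqrt d$ and $\rho\le1/8$.

**Hidden points.** Run the procedure on $B_2^d$, treating a zero query as $e_1$. After scaling, its queries are unit vectors $x_j$, and the answer to $x_j$ is $x_j$. Let $q$ be the output and set $S=(d\,\mathrm{Cov}(q))^{1/2}$. Let $\mathcal P=\{S^{-1}x_j\}$, and let $\nu$ be the image of $q$ under $S^{-1}$.

Call $a$ *hidden* if $|\langle a,Sx_j\rangle|\le1/2$ for every $j$. If $\mathcal X$ is a compact set of hidden points, each query $x_j$ has the unique maximizer $x_j$ on $S\,\mathrm{conv}(\mathcal P\cup\mathcal X)$. The procedure therefore returns $q$ on that body too. Since $0$ is hidden, the radius guarantee implies that all hidden points and all points of $\mathcal P$ have norm at most $8\sqrt d$.

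**A well-conditioned subspace.** Since $\operatorname{tr}S^2\le d$, at most $d/4$ eigenvalues of $S$ exceed $2$.

Fewer than $d/4$ eigenvalues are below $\alpha=1/(20\rho\sqrt d)$. Otherwise, (6) would give a unit vector $u$ in their eigenspace with $|\langle u,Sx_j\rangle|\le\rho\alpha$ for all $j$. Then $10\sqrt d\,u$ would be hidden, which is impossible.

Let $V$ be the intersection of $\mu(\nu)^\perp$ with the span of the eigenvectors whose eigenvalues lie in $[\alpha,2]$. Then
$$\dim V\ge d/2-1,\qquad\|\Pi_VSx_j\|\le2,\qquad\|\Pi_VS^{-1}x_j\|\le1/\alpha .$$

**The spikes.** Draw a uniform unit vector $u_0\in V$, and let $W=V\cap u_0^\perp$, so that $\dim W\ge d/3$. Draw the $(u_i,u_i')$ as independent uniform orthonormal pairs in $W$.

Apply (6) with a union bound over $O(nd^4)$ events. With probability at least $3/4$, (S3) holds, and every $u\in\mathcal U$ satisfies, for all $j$,
$$|\langle u,Sx_j\rangle|\le2\rho,\qquad|\langle u,S^{-1}x_j\rangle|\le\rho/\alpha\le1 .$$
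On this event, (S1) holds and $\ell\,\mathcal U$ is hidden.

For (S4), note that the vectors $\delta_i/\sqrt2$ are independent and uniform on the sphere of $W$. For a unit vector $v$ and a set $\mathcal I$ of $d$ indices, (5) gives
$$\Pr\Big(\sum_{i\in\mathcal I}\langle\delta_i,v\rangle^2>72\log d\Big)\le2^{d/2}d^{-3d}.$$
Take a union bound over at most $d^{2d}$ sets $\mathcal I$ and a $\frac14$-net of the sphere of size at most $9^d$. With probability at least $3/4$, every $\mathcal I$ satisfies
$$\sum_{i\in\mathcal I}\delta_i\delta_i^\top\preceq144(\log d)I .$$
Taking the trace against $X$ proves (S4). Fix a draw for which both events hold.

**The wide set.** Let $\mathcal F$ consist of the hidden points in $W\cap\frac\ell8B_2^d$. Let $U$ be the direction of $\Pi_WG$. By (6), $\ell U/8\in\mathcal F$ with probability at least $1/2$, independently of $\|\Pi_WG\|$. Since $0\in\mathcal F$,
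$$w(\mathcal F)\ge\frac\ell{16}\,\mathbb E\|\Pi_WG\|\ge\frac\ell{16}\sqrt{\frac{2d}{3\pi}}\ge\frac{\ell\sqrt d}{40}.$$
The body $S\,\mathrm{conv}(\mathcal P\cup\mathcal F\cup\ell\,\mathcal U)$ proves part 2.

For part 1, take $\ell=R$ and let $\nu$ be uniform on $\mathcal P=\{\pm e_j\}$. Draw the spikes as above with $V=\mathbb R^d$, and let $\mathcal F=W\cap\frac\ell8B_2^d$. Now (S1) is immediate, the arguments above give (S2)–(S4), and the radius is $R$. ∎

## Appendix C: Geometric-Resampling Bounds

Write $\mathbb E_t$ for expectation given everything before round $t$. For the sequence of Section 6.2, this includes the current $(i,g)$ but not $\xi_t$. Let $\bar H_t=\mathbb E_tH_t$.

**Lemma 8.** *For every tuning and every fixed vector $v$:*

1. *$\bar H_t\succeq\frac12\widetilde M_t^{-1}$ and $\|\bar H_t\widetilde M_t-I\|_{\rm op}\le1/T$;*
2. *$\mathbb E_t\|H_tv\|^2\le9\Gamma\|v\|^2_{\widetilde M_t^{-1}}$;*
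3. *$\mathbb E_t\|H_t^\top v\|^2_{\widetilde M_t}\le2\Gamma\|v\|^2$;*
4. *$\mathbb E_t\|H_tv\|^4\le(4\Gamma\|v\|)^4$.*

*Proof.* Drop the subscript $t$ and write $M=\widetilde M_t$. For the exact inverse, all four claims follow from $M\succeq I/\Gamma$.

Otherwise, put $V_k=Q_1\cdots Q_k$ and $P=I-\beta M$, and extend the sequence by one independent factor $Q_{N+1}$. By (1), $\beta\|z_k\|^2\le1$. Hence $0\preceq Q_k\preceq I$ and $\mathbb EQ_k^2\preceq\mathbb EQ_k=P\preceq(1-\beta/\Gamma)I$. It follows that
$$\mathbb E\|V_kv\|^2,\ \mathbb E\|V_k^\top v\|^2\le(1-\beta/\Gamma)^k\|v\|^2. \tag{7}$$

*Part 1.* We have $\bar H=M^{-1}(I-P^{N+1})$, and (1) gives $0\preceq P^{N+1}\preceq I/T$.

*Part 2.* Put $y=M^{-1}v$. Summing the identities $V_k-V_{k+1}=\beta V_kz_{k+1}z_{k+1}^\top$ gives
$$Hv=(I-V_{N+1})y-\beta\sum_{k=0}^NV_k(z_{k+1}z_{k+1}^\top-M)y .$$
The first term has norm at most $2\|y\|\le2\sqrt\Gamma\|v\|_{M^{-1}}$. The second is a sum of martingale differences. Since $V_k$ and $z_{k+1}$ are independent, (7) bounds its second moment by
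$$\beta^2\sum_{k\ge0}(1-\beta/\Gamma)^k\,\mathbb E\big[\|z_1\|^2\langle z_1,y\rangle^2\big]\le\Gamma\,y^\top My=\Gamma\|v\|_{M^{-1}}^2 .$$
The triangle inequality in $L^2$ proves the claim.

*Part 3.* Put $v_k=V_k^\top v$, so that $\mathbb E[v_j\mid v_k]=P^{j-k}v_k$ for $j\ge k$. Since $\sum_{j\ge0}MP^j=I/\beta$,
$$\mathbb E\|H^\top v\|_M^2\le2\beta^2\sum_{k\le j}\mathbb E\big[v_k^\top MP^{j-k}v_k\big]\le2\beta\sum_k\mathbb E\|v_k\|^2\le2\Gamma\|v\|^2 .$$

*Part 4.* Since $\|V_kv\|\le\|v\|$, (7) bounds the $L^4$ norm of $V_kv$ by $(1-\beta/\Gamma)^{k/4}\|v\|$. These bounds sum to at most $4\Gamma\|v\|/\beta$. ∎

By independence, $\mathbb E_t\widehat\theta_t=\bar H_t\widetilde M_t\,\mathbb E_t\theta_t$. Parts 1 and 2, after averaging over $\bar a_t$, therefore give
$$\|\mathbb E_t\widehat\theta_t-\mathbb E_t\theta_t\|\le\|\mathbb E_t\theta_t\|/T, \tag{8}$$
$$\mathbb E_t\|\widehat\theta_t\|^2\le9\Gamma\,\mathbb E_t\Big[y_t^2\Big(\|a_t-\mu(\widetilde p_t)\|^2_{\widetilde M_t^{-1}}+d\Big)\Big]\le18d\,\Gamma\sup y_t^2. \tag{9}$$

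## Appendix D: Proof of Lemma 3

The comparator is $\ell u_0$ throughout. Every other generator, and every point in the support of $\nu$, satisfies $\langle a,u_0\rangle\le1\le\ell/2$.

**Exploration rate.** Take $\theta_t=u_0/\ell$ in every round. Each round has nonnegative regret, and each exploration round has regret at least $1/2$. Hence $\mathrm{Reg}^\star\ge\gamma T/2$, which also shows $\gamma\le1/4$.

The function $h_{\mathcal F}$ is $\ell/8$-Lipschitz. Gaussian concentration, (S1) and (S2) give
$$\Pr\Big(h_{\mathcal F}(G)\le\frac{\ell\sqrt d}{80}\Big)\le e^{-cd},\qquad \Pr\Big(h_{\mathcal P\cup\{\ell u_0\}}(G)\ge\frac{\ell\sqrt d}{80}\Big)\le(n+1)e^{-c\ell^2}.$$
By (3) and $\ell^2\ge\sqrt d$, these probabilities sum to at most $1/T$. So the initial perturbed leader lies in $u_0^\perp$ with probability at least $1-1/T$.

Playing in $u_0^\perp$ gives reward zero, incurs regret one, and leaves the state unchanged. Therefore
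$$\mathrm{Reg}^\star\ge\sum_{t=1}^T(1-\gamma-1/T)^t\gtrsim\min\{T,1/\gamma\}.$$
The assumption $\mathrm{Reg}^\star\le d^{5/4}\sqrt T$ forces the minimum to be $1/\gamma$. The two bounds on $\gamma$ imply (4).

**Initial scale.** Let $b=\min\{\ell\sqrt{\lambda d}/480,\,T\}$ and take $\theta_t=bu_0/(\ell T)$. By (9), (4) and (3),
$$\sum_t\mathbb E\|\widehat\theta_t\|^2\le18d\,\Gamma b^2/T\le b^2/\ell^2.$$
Together with (8), this gives $\mathbb E\|\widehat\Theta_t\|^2\le9b^2/\ell^2$ and $\mathbb E\operatorname{tr}\Sigma_t\le2\lambda d$.

Let $f(\Theta)=h_{\mathcal F}(\Theta)-\langle\ell u_0,\Theta\rangle$, and let $X=f(\widehat\Theta_t+Z)$ for the round-$t$ perturbation $Z$. The function $f$ is convex and $2\ell$-Lipschitz, and $f(0)=0$. Since $\Sigma_t\succeq\lambda I$,
$$\mathbb EX\ge\sqrt\lambda\,w(\mathcal F)-6b\ge\ell\sqrt{\lambda d}/80,\qquad\mathbb EX^2\le12\ell^2\lambda d .$$
Cauchy–Schwarz gives $\Pr(X>0)\ge c$. On this event, the perturbed leader is not $\ell u_0$. Each round therefore has expected regret at least $cb/T$, and $\mathrm{Reg}^\star\gtrsim b$. The assumed regret bound excludes $b=T$. ∎

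## Appendix E: Proof of Theorem 4

We write $\varepsilon$ for any quantity bounded by $d^CT^{-c}$. By (3), each such quantity below is smaller than any fixed power of $1/d$ that we need. By (4), the quantities $\gamma$, $\Gamma/T$ and $\eta$ are of this kind. We also use $L\le\sqrt d$, $m\le d^5$ and $T^{1/3}\le J\le T$.

The moves take at most $2T/d$ rounds in total, and the probes take $m\tau\le d^2\Gamma\le T/4$ rounds. So the sequence fits within the horizon.

Each move changes the position by at most $3\Lambda$, so its rewards are bounded by $Cd^7\Lambda/T\le\varepsilon$. All rewards therefore lie in $[-1,1]$. Using (9) for the first bound, we have
$$\sum_{t\text{ in a move}}\mathbb E_t\|\widehat\theta_t\|^2\le\varepsilon\sigma^2,\qquad\sum_{t=1}^T\|\mathbb E_t\theta_t\|\le d^{12}\sigma. \tag{10}$$

### E.1 Tracking the State

Define the estimation error and the change of state by
$$\Delta_t=\widehat\Theta_t-\bar\Theta_t,\qquad D(s,t)=\|\Delta_t-\Delta_s\|^2+\operatorname{tr}(\Sigma_t-\Sigma_s).$$
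Let $E_t=\|\Delta_t\|^2+\operatorname{tr}\Sigma_t=D(1,t)+\lambda d$. Call round $t$ *calm* if $E_t\le d^2\sigma^2$.

**Lemma 9.** *For a fixed round $s$ and a stopping time $t\in[s,T+1]$,*
$$\mathbb E_s\max_{s\le k\le t}D(s,k)\le9\,\mathbb E_s\sum_{k=s}^{t-1}\|\widehat\theta_k\|^2+\varepsilon\sigma^2 .$$

*Proof.* The process $\Delta_k-\Delta_s$ is a martingale with increments $\widehat\theta_k-\mathbb E_k\widehat\theta_k$, plus a bias. By (8) and (10), the bias has norm at most $d^{12}\sigma/T$. Apply Doob's $L^2$ inequality to the martingale and add the trace increments. ∎

**Lemma 10.** *Suppose one of the following holds:*

- *$\bar\Theta_t=\Lambda u_0$ and $\mathcal C=\{\ell u_0\}$;*
- *$\bar\Theta_t=(\Lambda-g)u_i+\Lambda u_i'$ with $0\le g\le\Lambda$, and $\mathcal C=\{\ell u_i,\ell u_i'\}$.*

*Then*
$$\Psi_t(\widehat\Theta_t)\le\mathbb E_{Z\sim\mathcal N(0,\Sigma_t)}h_{\mathcal C}(\widehat\Theta_t+Z)+\frac{128dE_t}{\ell\Lambda}.$$
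*If round $t$ is calm, then also $p_t(\mathcal C)\ge1-T^{-3}$.*

*Proof.* At $\bar\Theta_t$, the best member of $\mathcal C$ has value $\ell\Lambda$. By (S1)–(S3), every generator outside $\mathcal C$ has value at most $\ell\Lambda/2$. Put $Y=\Delta_t+Z$. At $\bar\Theta_t+Y$, such a generator exceeds $h_{\mathcal C}$ by at most
$$16\sqrt d\,\|Y\|-\frac{\ell\Lambda}2\le\frac{128d\|Y\|^2}{\ell\Lambda}.$$
Since $\mathbb E_Z\|Y\|^2=E_t$, the first claim follows.

In a calm round, Gaussian concentration gives $\|Y\|\le2d^2\sigma$ except with probability $e^{-(d-1)^2/2}\le T^{-3}$. On that event, the left side above is negative. ∎

**Lemma 11.** *If $p_t\{a:\langle a,u_i\rangle\ne0\}\le1/J$, then $\delta_i^\top\bar H_t\delta_i\ge\Gamma/4$.*

*Proof.* Since $\mu(\nu)\perp u_i$, we have $\|u_i\|^2_{\widetilde M_t}\le\gamma/d+\ell^2/J=2/\Gamma$. Since $\langle\delta_i,u_i\rangle=1$, Cauchy–Schwarz gives $\|\delta_i\|^2_{\widetilde M_t^{-1}}\ge\Gamma/2$. Apply Lemma 8(1). ∎

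### E.2 The Warm-Up

Let $t_0$ be the first round after the warm-up.

**Lemma 12.** *With probability at least $3/4$,*
$$E_{t_0}\le Cd\sigma^2\qquad\text{and}\qquad c\sigma\le\|\delta_i\|_{\Sigma_{t_0}}\le C\sigma\quad\text{for all }i. \tag{11}$$

*Proof.* By (9), the second moments of the warm-up estimators sum to at most $18d\,\Gamma\eta^2T_0=18d\sigma^2$. Combine this with (10), Lemma 9, $\lambda\le\sigma^2$ and Markov's inequality. With probability at least $0.9$, we get $\max_{t\le t_0}E_t\le Cd\sigma^2$. On this event, every warm-up round is calm.

Fix $i$ and put $X_t=\langle\delta_i,\widehat\theta_t\rangle^2$. Consider a calm warm-up round. Lemma 8(3) gives
$$\mathbb E_tX_t\le2\eta^2\,\mathbb E_t\|H_t^\top\delta_i\|^2_{\widetilde M_t}\le8\eta^2\Gamma .$$
For a lower bound, keep only the case where $a_t=\ell u_0$ and $\bar a_t$ is drawn from $\nu$. By Lemma 10, this case has probability at least $\gamma/2$, and Lemma 11 applies. Using $\mathrm{Cov}(\nu)=I/d$ and Jensen's inequality,
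$$\mathbb E_tX_t\ge\frac{\gamma\eta^2}{2d}\|\bar H_t\delta_i\|^2\ge\frac{\eta^2}{4\Gamma}\big(\delta_i^\top\bar H_t\delta_i\big)^2\ge\frac{\eta^2\Gamma}{64}.$$
Finally, $a_t\ne\bar a_t$ with probability at most $4\gamma$. Lemma 8(4) then gives $\mathbb E_tX_t^2\le Cd^3\eta^4\Gamma^3$.

The sum of $\mathbf 1\{t\text{ calm}\}(X_t-\mathbb E_tX_t)$ over the warm-up is a martingale. Its variance is at most $Cd^3\eta^4\Gamma^3T_0\le\varepsilon\sigma^4$. By Chebyshev's inequality and a union bound, all $d^2$ such sums have absolute value at most $\sigma^2/128$, except with probability $\varepsilon$.

On these events, $\sum_tX_t\in[\sigma^2/128,\,9\sigma^2]$ for every $i$. The initial covariance and the first move add at most $3\sigma^2$ to each $\|\delta_i\|^2_{\Sigma_{t_0}}$, except with probability $\varepsilon$. This proves (11). ∎

### E.3 One Block

Call a block *clean* if (11) holds and $D(t_0,s)\le d\sigma^2/L$ at the start $s$ of this block and of every earlier block.

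Consider a clean block starting at $s$. Apply (S4) to $\Delta_s\Delta_s^\top$ and to $\Sigma_s-\Sigma_{t_0}$. Together with (11), this shows that all but $2d$ indices satisfy
$$|\langle\delta_i,\Delta_s\rangle|\le\kappa\sigma\sqrt{\log d},\qquad\sigma/\kappa\le\|\delta_i\|_{\Sigma_s}\le\kappa\sigma. \tag{12}$$
Here $\kappa$ depends only on the constants in (11), and this fixes the $\kappa$ of Section 6.2. The index drawn in the block satisfies (12) with probability at least $1-2/d$.

**Lemma 13.** *Condition on the history at the start of a clean block, before $(i,g)$ is drawn. Summing over the rounds of this block,*
$$\mathbb E\sum_t\|\widehat\theta_t\|^2\le C\tau\Gamma d/\ell^2,\qquad\mathbb E\sum_tA_t\ge c\tau/L,$$
*with constants independent of $c_0$.*

*Proof.* Let $\bar\Phi$ be the standard Gaussian upper tail. For $t$ in the block, put
$$\zeta_t=\frac{g-\langle\delta_i,\Delta_t\rangle}{\|\delta_i\|_{\Sigma_t}}.$$
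In a probe round, $\ell u_i$ has a larger perturbed value than $\ell u_i'$ with probability $\bar\Phi(\zeta_t)$. If the round is calm, Lemma 10 gives
$$|p_t(\ell u_i)-\bar\Phi(\zeta_t)|\le T^{-3},\qquad p_t(\{\ell u_i,\ell u_i'\})\ge1-T^{-3}. \tag{13}$$

**Second moments.** By (9) and (10), the second moments in the block sum to at most $\varepsilon\sigma^2+18\tau d\,\Gamma\le C\sigma^2/d$. Fix a probe round $t$. By Lemma 9 and Markov's inequality, with probability at least $1-C/d$, both (12) and $D(s,t)\le\sigma^2$ hold.

This event is determined before round $t$. On it, the round is calm, and $\zeta_t\ge c\sqrt L$ because $L\ge C_*\log d$. Hence $p_t(\ell u_i)\le1/d$. We split the middle expression in (9) according to $a_t$.

- Actions in $\mathrm{conv}(\mathcal P)\cup\{\ell u_i'\}$ have $|y_t|\le1/\ell$. They contribute at most $18\Gamma d/\ell^2$.
- Every atom $a$ satisfies $\widetilde p_t(a)\|a-\mu(\widetilde p_t)\|^2_{\widetilde M_t^{-1}}\le1$. Thus $\ell u_i$ contributes at most $9\Gamma(1+d\,p_t(\ell u_i))\le18\Gamma$.
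- The remaining actions have probability at most $T^{-3}$. They contribute at most $Cd\,\Gamma^2T^{-3}\le\Gamma$.

The exceptional event contributes at most $(C/d)\cdot18d\,\Gamma$. Summing over the probe and adding the move proves the first claim, since $\ell^2\le d$ and $\varepsilon\sigma^2\le\tau\Gamma$.

**Reaching a vulnerable state.** Define $\zeta$ by $\bar\Phi(\zeta)=1/(2J)$. Then $\sqrt L/2\le\zeta\le\sqrt{2L}$.

Suppose $i$ satisfies (12). The values of $g$ for which $\zeta_s\in[\zeta+1/\zeta,\,\zeta+2/\zeta]$ form an interval of length at least $c\sigma/\sqrt L$. Since $L\ge C_*\log d$, this interval lies in the range from which $g$ is drawn. It is therefore hit with probability at least $c/L$.

Suppose it is hit, and let $s'$ be the first probe round. By (10) and Lemma 9, $D(s,s')\le\varepsilon\sigma^2$ with conditional probability at least $1/2$. In that case, $s'$ is calm and $\zeta_{s'}\in[\zeta,\zeta+3/\zeta]$. The Gaussian tail satisfies $\bar\Phi(\zeta+3/\zeta)\ge c\,\bar\Phi(\zeta)$, so (13) yields
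$$p_{s'}(\ell u_i)\ge c/J,\qquad p_{s'}(\ell u_i')\ge1-1/J. \tag{14}$$

The action $\ell u_i'$ has reward zero during the probe, so playing it leaves the state unchanged. Since $\tau(\gamma+1/J)\le1/2$, each probe round begins in this same state with conditional probability at least $1/2$. As all $A_t$ are nonnegative, it remains to show $\mathbb E_tA_t\ge c$ in this state.

**The cost of one large estimate.** By (14), the event $\{a_t=\ell u_i,\ \bar a_t=\ell u_i'\}$ has probability at least $c/J$. It is independent of $(H_t,\xi_t)$. On it, $\widehat\theta_t=\xi_tv$ with $v=\ell H_t\delta_i$.

Use the action $\ell u_i$ to bound $\Psi_t(\widehat\Theta_t+v)$ from below, and $\ell u_i'$ to bound $\Psi_t(\widehat\Theta_t-v)$. The average of $A_t$ over $\xi_t$ is then
$$\frac{\Psi_t(\widehat\Theta_t+v)+\Psi_t(\widehat\Theta_t-v)}2-\Psi_t(\widehat\Theta_t)\ \ge\ \frac{\ell^2}2\delta_i^\top H_t\delta_i-\Big(\Psi_t(\widehat\Theta_t)-\frac\ell2\langle u_i+u_i',\widehat\Theta_t\rangle\Big).$$
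By (14) and Lemma 11, the first term on the right has mean at least $J/8$. By Lemma 10, the term in parentheses is at most
$$\frac\ell2\,\mathbb E_Z\big|\langle\delta_i,\widehat\Theta_t+Z\rangle\big|+\frac{128\sigma}{d^3}\le C\ell\sigma\sqrt L=\frac{CJ}{\sqrt L}\le\frac J{16}.$$
Hence $\mathbb E_tA_t\ge(c/J)(J/16)$, which proves the second claim. ∎

### E.4 Summing over Blocks

Condition on a warm-up that satisfies (11). Let $t_1$ be the start of the first block that is not clean. If all blocks are clean, let $t_1$ be the round after the last block. Lemmas 9 and 13 give
$$\mathbb E\,D(t_0,t_1)\le\frac{Cm\tau\Gamma d}{\ell^2}+\varepsilon\sigma^2\le\frac{Cc_0d\sigma^2}{L}+\varepsilon\sigma^2 .$$
Fix $c_0$ so that this is at most $d\sigma^2/(2L)$. By Markov's inequality, all blocks are clean with conditional probability at least $1/2$. Each block is thus clean with unconditional probability at least $3/8$. Lemma 13 gives
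$$\mathbb E\sum_{t=1}^TA_t\gtrsim\frac{m\tau}L\gtrsim\frac{\ell^4\Gamma}{L^4}=\frac{\ell^3\sigma}{L^3}\ge\frac\sigma d. \tag{15}$$

Now apply (2) with $a=\ell u_0$. By (9), (10) and Lemma 9,
$$\mathbb E\,E_{T+1}\le Cd\sigma^2+Cm\tau d\,\Gamma\le Cd^2\sigma^2.$$
The final position is $\Lambda u_0$. Lemma 10 therefore bounds the expectation of the subtracted term in (2) by $C\sigma/d^3$.

It remains to pass from estimated to actual rewards. By (8),
$$\big|\mathbb E_t\langle a-a_t,\theta_t\rangle-\mathbb E_t\langle a-\mu_t,\widehat\theta_t\rangle\big|\le16\sqrt d\,(\gamma+1/T)\,\|\mathbb E_t\theta_t\|.$$
By (10), these errors sum to at most $\varepsilon\sigma$.

Both corrections are of lower order than (15), so the expected regret is at least $c\ell^4\Gamma/L^4$. The reward sequence is drawn independently of the learner's randomness. Hence the supremum over fixed sequences is at least as large. ∎

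## Appendix F: Proofs of the Final Regret Bounds

**Proof of Theorem 5.** In the current coordinates, an update changes the covariance from $I/d$ to
$$\Big(1-\frac1{2d}\Big)\Big(\frac Id+\frac{aa^\top}{2d}\Big).$$
This multiplies its determinant by $(1-\frac1{2d})^d(1+\|a\|^2/2)\ge3/2$.

In the initial spanner coordinates, the determinant starts at $d^{-d}$. It never exceeds $16^d$, because every covariance has trace at most $16d$. So there are at most $k_0=1+d\log_{3/2}(16d)$ passes.

*Part 1.* Test the vectors $\pm e_j$ and $\lceil d\log(dk_0)\rceil$ fresh standard Gaussian vectors. At termination, $\mathcal A\subseteq[-2,2]^d$, so the radius is at most $2\sqrt d$.

A pass in which $\Pr(\|x(G)\|>2)>1/d$ terminates with probability at most $1/(dk_0)$. Thus, with probability at least $1-1/d$, the final coordinates satisfy
$$\mathbb E\|x(G)\|^2\le4+\frac{4d}{d}=8.$$
In that case, Cauchy–Schwarz gives $w(\mathcal A)=\mathbb E\langle x(G),G\rangle\le\sqrt{8d}$. In every case, $w(\mathcal A)\le2d$. Hence $\mathbb E\,w(\mathcal A)\le\sqrt{8d}+2\le5\sqrt d$.

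*Part 2.* Split the coordinates into $\lceil d/k\rceil$ groups of size at most $k$. For each group, test a $\frac12$-net of its unit sphere with at most $5^k$ points. At termination, $h_{\mathcal A}\le2$ on each net. The projection of any action onto any group therefore has norm at most $4$, which gives the stated radius. ∎

**Proof of Theorem 6.** Since $\ell\le\sqrt d$, we may assume $\mathrm{Reg}^\star\le d^{5/4}\sqrt T$. Lemma 3 then gives (4) and $\mathrm{Reg}^\star\gtrsim\gamma T$.

If $\lambda>\sigma^2$, Lemma 3 also gives $\mathrm{Reg}^\star\gtrsim\ell^2\sqrt d\,\Gamma/L$. If $\lambda\le\sigma^2$, Theorem 4 and $\ell^2\ge\sqrt d$ give $\mathrm{Reg}^\star\gtrsim\ell^2\sqrt d\,\Gamma/L^4$. In both cases,
$$(\mathrm{Reg}^\star)^2\gtrsim\gamma T\cdot\frac{\ell^2\sqrt d\,\Gamma}{L^4}=\frac{\ell^2d^{3/2}T}{L^4}.$$
The remaining claims follow from Theorem 2, whose constructions do not depend on $T$ or the tuning. ∎

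**Proof of Theorem 7.** We use the following bound from the proof of Theorem 13 in Wei (2026), before a value of $\gamma$ is substituted. Suppose $(\mathcal A,\nu)$ is centered and normalized, with $rB_2^d\subseteq\mathrm{conv}(\mathcal A)\subseteq RB_2^d$. Let $\gamma\in[1/T,1/2]$, $\beta=1/(2R^2)$ and $N+1=\lceil d\log(4RT/r)/(\beta\gamma)\rceil$. With Wei's scale $\sqrt\lambda=\widetilde\Theta(Rd/\gamma)$,
$$\mathrm{Reg}_T(a)\le\mathbb E\,h_{\mathcal A}(Z_1)+\widetilde O(d\sqrt T)+2\gamma T. \tag{16}$$
Here $Z_1$ is the initial perturbation. For each of Wei's perturbations, it is rotation invariant and satisfies $\mathbb E\|Z_1\|\le2\sqrt{\lambda d}$.

The inner radius enters only through logarithms, and we may take $r=1/(Rd)$. Indeed, for a unit vector $u$ and $Y=\langle a,u\rangle$ with $a\sim\nu$,
$$0\le\mathbb E\big[(Y+R)(h_{\mathcal A}(u)-Y)\big]=R\,h_{\mathcal A}(u)-1/d .$$

*Part 1.* Rotation invariance gives
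$$\mathbb E\,h_{\mathcal A}(Z_1)=\frac{\mathbb E\|Z_1\|}{\mathbb E\|G\|}\,w(\mathcal A)\le3\sqrt\lambda\,w(\mathcal A).$$
The claim is trivial for $T<4d^2$. Otherwise, take $R=2\sqrt d$ and $\gamma=d/\sqrt T$, so that $\sqrt\lambda=\widetilde O(\sqrt{dT})$. Averaging (16) over the basis and using $\mathbb E\,w(\mathcal A)\le5\sqrt d$ gives $\widetilde O(d\sqrt T)$.

*Part 2.* Apply Theorem 5(2) with $k=\min\{d,\lfloor\frac18\log n\rfloor\}$. This uses at most $n$ calls and gives $R\lesssim1+\sqrt{d/\log n}$. Wei's bound $\widetilde O((d+Rd^{3/4})\sqrt T)$ proves the claim.

*Optimality.* For $T\ge d^2$, the worst-case regret of every algorithm over convex action sets is $\widetilde\Omega(d\sqrt T)$ (Dani et al., 2008; Shamir, 2015). This supplies the first term. If $\log(nT)\le c_*\sqrt d$, Theorem 6 supplies the second. Otherwise, $\max\{\log n,\log T\}\ge c_*\sqrt d/2$. Then $d^{5/4}/\sqrt{\log n}=\widetilde O(d)$, and the first term suffices. ∎
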